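# Lower Bounds for Every Convolutional Johnson–Lindenstrauss Embedding, with Applications to Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Karnik, Wang and Iwen approximate functions on a low-complexity set in $\mathbb R^D$ by placing a Johnson–Lindenstrauss (JL) embedding in front of a neural network. For convolutional networks their embedding dimension, which enters the exponent of the network size, carries an extra factor $\log D$. We show that no choice of filter removes this factor, and that depth and nonlinearity do not help.

For $k\ge\log^2D$ we construct a set of complexity $O(k)$ on which every stable convolutional encoder with $w$ outputs per channel needs $\Omega(k\min\{w,\log(D/k)\})$ outputs in total. For linear embeddings of distortion $\rho$ the bound gains a factor $\rho^{-2}$, until it reaches $D$. It is sharp up to constants given $C\rho^{-2}\log^2D$ channels. We also prove that no convolution with $o(\log D)$ filters can substantially compress vectors of linear sparsity while having the restricted isometry property, whereas $O(\log^2D)$ filters achieve the optimal number of measurements.

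## 1 Introduction

The data in an inverse problem often fill only a small part of their ambient space. Karnik, Wang and Iwen [1] exploit this by factoring an $\alpha$-Hölder function on $\mathcal S\subset\mathbb R^D$ through a JL embedding into $\mathbb R^d$. Accuracy $\epsilon$ then costs about $\epsilon^{-d/\alpha}$ parameters, so multiplying $d$ by a logarithm raises the cost to a logarithmic power.

Such a logarithm separates their two main applications. A fully connected layer achieves distortion $\rho$ with $d\approx\rho^{-2}k$, where $k$ is a log-covering number or the squared Gaussian width of the unit secants of $\mathcal S$. Their convolutional layer flips signs, convolves, and keeps $d$ consecutive outputs. It uses $d\approx\rho^{-2}k\log D$, with $k$ the log-covering number [1, Proposition 4(b), Theorem 7, Remark 6].

The reduction requires only that an embedding *exist*. The filter and the signs may be designed or trained for $\mathcal S$, so lower bounds for random circulant matrices do not apply. This paper shows that the loss is nevertheless unavoidable, and determines how it depends on the amount of weight sharing.

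## 2 Main Results

Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants, and $c_\kappa>0$ depends only on $\kappa$. Throughout, $\rho\in(0,\frac12)$ and $\kappa\ge1$. A matrix $A$ is a *$\rho$-JL embedding* of $\mathcal S$ if it multiplies every distance in $\mathcal S$ by a factor in $[1-\rho,1+\rho]$. We write $U_{\mathcal S}$ for the set of normalized differences of points of $\mathcal S$, and $\omega(U_{\mathcal S})$ for its Gaussian width.

Index coordinates modulo $D$ and let $(\tau x)_j=x_{j+1}$. For $w\le D$, an *$(r,w)$-encoder* is a map
$$F(x)=\big(\Phi(\Lambda x),\,\Phi(\tau\Lambda x),\dots,\Phi(\tau^{w-1}\Lambda x)\big)\in\mathbb R^d,\qquad d=rw,$$
where $\Lambda$ is a diagonal matrix of signs and $\Phi:\mathbb R^D\to\mathbb R^r$ is an **arbitrary function**. Thus $F$ has $r$ channels, each read at $w$ consecutive positions.

Linear $(d,1)$-encoders are arbitrary matrices, and linear $(1,d)$-encoders are the convolutional embeddings of [1]. The definition also covers a sign flip followed by any stride-one circular convolutional network with shared biases, of any depth and hidden width, whose output is cropped to $w$ positions.

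We call $F$ *$\kappa$-stable* on $\mathcal S$ if it is $\kappa$-Lipschitz there and $\|F(x)-F(y)\|\ge1$ for all $x,y\in\mathcal S$ with $\|x-y\|\ge1$. If $A$ is a $\rho$-JL embedding, then $2A$ is $3$-stable.

**Contributions and Related Work:** Random partial circulant matrices with random signs were proposed as JL embeddings by Hinrichs and Vybíral [2]. For $n\ge D$ points, $O(\rho^{-2}\log^2n)$ rows suffice [3]. Krahmer, Mendelson and Rauhut [4] proved the restricted isometry property (RIP) of order $s$ with $O(\rho^{-2}s\log^2s\log^2D)$ rows, which gives JL embeddings by a theorem of Krahmer and Ward [5]. The bound in [1] rests on a corollary in [6]. Its proof controls the signs for one vector, and we could not verify the passage to all pairs of points, so we do not use it.

The closest lower bound is due to Freksen and Larsen [7]. They show that the *random* construction needs $\Omega(\min\{\rho^{-2}\log^2n,\,D/n\})$ rows to succeed with constant probability. This does not constrain a filter chosen for the data, and it is vacuous when $n\ge D$, the usual situation for the nets in [1]. Our bounds hold for all filters, all signs and any number of channels, and in part for nonlinear maps. We know of no earlier bound for all filters that exceeds the bounds for unstructured maps, such as [8].

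Like [7], we use test vectors supported on short intervals. Our starting point is a local, quantitative form of the familiar fact that convolutional networks send constant signals to constant signals; see [9, 10] for other uses of this structure. The dependence on $\rho$ starts from Welch's inequality [11]. For sparse vectors we use Szemerédi's cube lemma [12]. Testing with Riesz products on such cubes is an idea from the theory of thin sets [13], and Bourgain observed a related obstruction for subsets of the Walsh system (see [14]).

Our technical theorem concerns block-sparse vectors. Divide the first $B\ell$ coordinates into $B=\lfloor D/\ell\rfloor$ consecutive blocks of length $\ell$. Let $\mathcal B_{\ell,t}$ be the set of vectors of norm at most one that are supported in at most $t$ blocks. The proof is in Appendix A.

**Theorem 1.** *Suppose $B\ge16t$. There is a finite set $\mathcal X\subset\mathcal B_{\ell,t}$ with $\log|\mathcal X|\le Ct(\ell+\log(B/t))$ such that the following hold for all $r,w$, with $h=\min\{w,\ell\}$.*

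*(a) Every $(r,w)$-encoder that is $\kappa$-stable on $\mathcal X$ has*
$$d\ge\frac{c\,h\,t\log(B/t)}{\kappa\log(2\kappa)}.$$

*(b) Every linear $(r,w)$-encoder that is a $\rho$-JL embedding of $\mathcal X$ has*
$$d\ge c\min\big\{D,\ \rho^{-2}h\,t\min\{t,\log(B/t)\}\big\}.$$

*Remark 1.* Part (a) also covers approximate reconstruction. Suppose $F$ is $L_1$-Lipschitz, a decoder $G$ is $L_2$-Lipschitz, and $\|G(F(x))-x\|\le\frac14$ on $\mathcal X$. Then $2L_2F$ is $2L_1L_2$-stable.

### 2.1 The cost of weight sharing

Blocks of logarithmic length give our main lower bound, also proved in Appendix A.

**Theorem 2.** *Let $D\ge128k$ and $\lambda=\log(D/k)$, and suppose $k\ge\lambda$. There are a set $\mathcal S=\mathcal B_{\ell,t}$ and a finite subset $\mathcal X$, with $\omega(U_{\mathcal S})^2\le C_0k$ and $\log|\mathcal X|\le C_0k$ for an absolute constant $C_0$, such that the following hold.*

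*(a) Every $(r,w)$-encoder that is $\kappa$-stable on $\mathcal X$ has $d\ge c_\kappa\,k\min\{w,\lambda\}$.*

*(b) If $k\ge\lambda^2$, every linear $(r,w)$-encoder that is a $\rho$-JL embedding of $\mathcal X$ has*
$$d\ge c\min\big\{D,\ \rho^{-2}k\min\{w,\lambda\}\big\}.$$

For $w\le\lambda$, part (a) reads $r\ge c_\kappa k$. The encoder then needs as many channels as a dense embedding needs rows, so the first $\log(D/k)$ shifts of a filter save at most a constant factor.

The next result shows that the lower bound has the right order. See Appendix B.

**Theorem 3.** *Suppose $r\ge C\rho^{-2}\log^2(2D)$.*

*(a) If $1\le s\le D$ and $d\ge C\rho^{-2}s\log(eD/s)$, some linear $(r,w)$-encoder $A$ satisfies $\big|\|Ax\|^2-\|x\|^2\big|\le\rho\|x\|^2$ for all $s$-sparse $x$.*

*(b) If $k\ge1$ and $d\ge C\rho^{-2}k\min\{w,\log(e+D/k)\}$, every set of at most $e^k$ points has a $\rho$-JL embedding that is a linear $(r,w)$-encoder.*

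**Corollary 1.** *Let $\log^2D\le k\le D/128$, $\lambda=\log(D/k)$ and $w\le k\lambda/\log^2D$. The least $d=rw$ for which every set of at most $e^{C_0k}$ points has a $\rho$-JL embedding by a linear $(r,w)$-encoder is*
$$\Theta\big(\rho^{-2}k\min\{w,\lambda\}\big),$$
*provided that $\rho^{-2}k\min\{w,\lambda\}\le D$.*

Indeed, in this range the condition on $d$ in Theorem 3(b) implies the condition on $r$, after adjusting constants.

*Remark 2.* Take $r=1$, $D$ large and $\log^2D\le k\le\sqrt D$. Theorem 2(a) forces $w=d>\lambda$, and (b) gives $d\ge c\min\{D,\rho^{-2}k\log D\}$. Every covering number of $U_{\mathcal X}$ is at most $e^{2C_0k}$. Hence the dimension in [1, Proposition 4(b)] cannot be lowered by more than a constant factor in this range. Taking $k=\log D$ instead gives $n=D^{O(1)}$ points on which every single-channel encoder of bounded distortion needs $\Omega(\log^2n)$ outputs.

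### 2.2 Sparse vectors

By Theorem 3(a), ordinary sparse vectors suffer no loss when there are enough channels. With few channels a different, arithmetic obstruction appears. The proof is in Appendix C.

**Theorem 4.** *Let $\gamma=\log_2(\pi^2/8)>0.3$ and $2\le s\le D$. If a linear $(r,w)$-encoder $A$ satisfies $\|x\|\le\|Ax\|\le\kappa\|x\|$ for all $s$-sparse $x$, then*
$$d\ge c_\kappa\min\Big\{D,\ s\Big(\frac{\log s}{r}\Big)^{\gamma}\Big\}.$$

## 3 Applications to Inverse Problems

**Sparse recovery:** Fix a small $\varepsilon>0$ and let $s=\lceil\varepsilon D\rceil$. A dense matrix has the RIP of order $s$ with $O(\varepsilon\log(1/\varepsilon)D)$ rows [15]. By Theorem 4, a convolution that has the RIP with fewer than $c_\kappa D$ rows must have
$$r>\varepsilon^{1/\gamma}\log s.$$
So for large $D$, no single filter compresses below the ratio $c_\kappa$, however small $\varepsilon$ is. By Theorem 3(a), $O(\log^2D)$ filters recover the dense rate.

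**Low-rank matrices:** Let $\mathcal M_q$ be the set of $n\times n$ matrices of rank at most $q$ in the Frobenius unit ball, stored row by row. Its unit secants have rank at most $2q$, so $\omega(U_{\mathcal M_q})^2\le8qn$. A dense embedding therefore needs only $O(\rho^{-2}qn)$ rows [1, Proposition 5]. However, $\mathcal M_q$ contains the matrices with at most $q$ nonzero rows, which form $\mathcal B_{n,q}$. Theorem 1(a), in the cases $w<n$ and $w\ge n$, gives the following.

**Proposition 1.** *If $n\ge16q$, every $(r,w)$-encoder that is $\kappa$-stable on $\mathcal M_q$ has either $r\ge c_\kappa q\log(n/q)$ or $d\ge c_\kappa qn\log(n/q)$.*

**Blind deconvolution:** Let the signal be supported on $\{0,\dots,n-1\}$ and the kernel on $\{0,n,\dots,(n-1)n\}$. Their convolution lists the entries of their outer product. This is an instance of [1, Proposition 9] with Lipschitz constant one, and the observations of norm at most one form $\mathcal M_1$. At fixed distortion, a dense layer embeds them in dimension $O(n)$. Any encoder with a bounded number of output channels needs dimension $\Omega(n\log n)$.

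## 4 Conclusions, Limitations, and Discussion

The logarithmic gap between the dense and convolutional embeddings of [1] is caused by translation equivariance itself. It survives training, depth and nonlinearity, and it occurs on standard signal models.

Our lower bounds concern the embedding, and hence the exponent obtainable from the reduction in [1]. They do not bound the size of every convolutional network that approximates a given function. They also use consecutive output positions and a single position-dependent operation, the sign flip. Irregular subsampling, or position-dependent parameters in later layers, is not covered.

Three quantitative questions are not settled here. We have not determined the dependence on $\rho$ for nonlinear encoders or for $k<\lambda^2$. Our matching upper bound needs $C\rho^{-2}\log^2(2D)$ channels. Finally, the number of filters needed at linear sparsity is located only between $\log D$ and $\log^2D$.

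## Appendix A. Proofs of Theorems 1 and 2

We use the following standard fact here and in Appendix C. If $z$ is uniform on the unit sphere of $\mathbb C^m$, then $|z_1|^2,\dots,|z_m|^2$ are distributed as the spacings of $m-1$ independent uniform points in $[0,1]$.

**The test vectors.** Fix $h\le\ell$ and a sign matrix $\Lambda$. In each block, take the first $\lfloor\ell/h\rfloor$ disjoint intervals of length $h$, and call them *cells*. Their total number $N$ satisfies
$$N\ge\max\{B,\ D/(4h)\}.$$

For $h\ge2$, attach to the $i$th cell $\{p,\dots,p+h-1\}$ the unit vector $\phi_i$ supported there with
$$\phi_i(p+j)=\sqrt{2/h}\,\sin(\pi j/h),\qquad0\le j<h.$$
Since $\phi_i(p)=0$, the shift $\tau\phi_i$ is supported in the same cell. Moreover $\|\tau\phi_i-\phi_i\|\le\sqrt2\pi/h\le5/h$. For a nonempty set $T$ of at most $t$ cells, define
$$u_T=|T|^{-1/2}\Lambda\sum_{i\in T}\phi_i,\qquad u_T'=\Lambda\tau\Lambda u_T.$$
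These are unit vectors in $\mathcal B_{\ell,t}$, and $\|u_T-u_T'\|\le5/h$. For $h=1$, let $\phi_i$ be the coordinate vector of the cell and put $u_T'=u_T$.

Let $\mathcal X$ consist of:

- the origin;
- all $u_T$ and $u_T'$, over all choices of $h$, $\Lambda$ and $T$;
- for each union of $t$ blocks, a $\frac14$-net of its unit sphere with at most $9^{t\ell}$ points.

Only the signs on the support of a test vector matter. Hence
$$|\mathcal X|\le1+\binom Bt\big(2\ell\,4^{t\ell}+9^{t\ell}\big),$$
which gives the stated cardinality bound.

Given an encoder $F$, we use the test vectors for its own sign matrix and for $h=\min\{w,\ell\}$.

**Lemma 1.** *If an $(r,w)$-encoder $F$ is $\kappa$-Lipschitz on $\mathcal X$, there is an orthogonal projection $Q$ of rank $n\le80\kappa d/h$ such that $\|(I-Q)F(u_T)\|\le\frac14$ for all $T$.*

*Proof.* Let $q=\lfloor h/(20\kappa)\rfloor$. If $q=0$, take $Q=I$. Otherwise split the $w$ positions into $\lceil w/q\rceil$ runs of length at most $q$, and let $Q$ average each channel over each run. Its rank is at most $2d/q\le80\kappa d/h$.

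Compare each entry of a run with the first entry and apply Cauchy–Schwarz. For $y=(y_0,\dots,y_{w-1})$ this gives
$$\|(I-Q)y\|^2\le q^2\sum_{i=0}^{w-2}\|y_{i+1}-y_i\|^2.$$
By the definition of an encoder, $F(u_T)_{i+1}=F(u_T')_i$. Therefore
$$\|(I-Q)F(u_T)\|\le q\,\|F(u_T')-F(u_T)\|\le5q\kappa/h\le\tfrac14.\qquad\square$$

**Proof of Theorem 1(a).** A set of $B$ cells has a family of at least $(B/(4t))^{t/2}$ subsets of size $t$ whose pairwise intersections have size less than $t/2$ [15, Lemma 10.12]. The corresponding vectors $u_T$ are at mutual distance at least one.

By stability and Lemma 1, the points $QF(u_T)$ are $\frac12$-separated. They lie within distance $\kappa$ of $QF(0)$ in a space of dimension $n$. Comparing volumes,
$$(B/(4t))^{t/2}\le(1+4\kappa)^{n}.$$
Since $B\ge16t$ and $n\le80\kappa d/h$, the claim follows. $\square$

**Proof of Theorem 1(b).** Let $A$ be the embedding. Put $a_i=Au_{\{i\}}$ and $G_{ij}=\langle a_i,a_j\rangle$.

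*Small off-diagonal submatrices of $G$ have small norm.* Polarization gives $|\langle Ax,Ay\rangle-\langle x,y\rangle|\le\frac{15}2\rho$ for $x,y\in\mathcal X$. Passing from $\frac14$-nets to the spheres at most doubles a bound on a bilinear form. The vectors $u_{\{i\}}$ are orthonormal, so
$$\|G_{J,T}\|\le15\rho\quad\text{for disjoint sets of cells with }|J|,|T|\le t.\tag{1}$$

*The off-diagonal entries are large on average.* Apply Lemma 1 with $\kappa=\frac32$. Then $n\le120d/h$ and $\|Qa_i\|\ge\frac14$. As in Welch's inequality,
$$\sum_{i,j}G_{ij}^2=\Big\|\sum_ia_ia_i^{\top}\Big\|_F^2\ge\frac1n\Big(\sum_i\|Qa_i\|^2\Big)^2\ge\frac{N^2}{256n}.$$
The diagonal contributes at most $6N$. If $N\le3072n$, then $d\ge cD$ and we are done. Otherwise the off-diagonal terms sum to at least $N^2/(512n)$. Averaging over sets of size $t\le N/2$ yields a set $T$ for which the vectors $v_j=(G_{ji})_{i\in T}$ satisfy
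$$\sum_{j\notin T}\|v_j\|^2\ge\frac{tN}{1024n}.\tag{2}$$

*Comparison.* Let $\theta=\frac12\min\{1,t^{-1}\log(B/t)\}$, and let $z$ be uniform on the unit sphere of $\mathbb C^t$. Define
$$J=\{j\notin T:\ v_j\ne0,\ |\langle v_j,z\rangle|^2\ge\theta\|v_j\|^2\}.$$
Each $j\notin T$ with $v_j\ne0$ belongs to $J$ with probability
$$p=(1-\theta)^{t-1}\ge e^{-2\theta t}\ge t/N.$$
Split $J$ into groups of size at most $t$ and apply (1), noting that a real matrix has the same norm over $\mathbb C$. This gives
$$\theta\sum_{j\in J}\|v_j\|^2\le225\rho^2(1+|J|/t).$$
Take expectations and use (2):
$$\theta p\,\frac{tN}{1024n}\le450\rho^2\,\frac{pN}t.$$
Thus $n\ge c\rho^{-2}t^2\theta$, and $d\ge hn/120$ completes the proof. $\square$

**Proof of Theorem 2.** Take $\ell=\lceil\lambda\rceil$ and $t=\lceil k/\lambda\rceil$. Then $k\le t\ell\le4k$ and $D/(8k)\le B/t\le D/k$. In particular $B\ge16t$ and $\lambda/2\le\log(B/t)\le\lambda$, so $\log|\mathcal X|\le Ck$.

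The unit secants of $\mathcal B_{\ell,t}$ lie in $\binom B{2t}$ subspaces of dimension $2t\ell$. By Gaussian concentration, their width is at most
$$\sqrt{2t\ell}+\sqrt{2\log\tbinom B{2t}}\le C\sqrt k.$$
Both lower bounds now follow from Theorem 1. For (b), note that $k\ge\lambda^2$ implies $t\ge\lambda$. $\square$

## Appendix B. Proof of Theorem 3

Let $a_0,\dots,a_{D-1}$ be independent standard Gaussian vectors in $\mathbb R^r$, and set
$$(Ax)_i=d^{-1/2}\sum_ja_jx_{j+i},\qquad0\le i<w.$$
This is a linear $(r,w)$-encoder with $\mathbb E\|Ax\|^2=\|x\|^2$. Let $\Sigma$ be the set of $s$-sparse unit vectors, and put
$$\eta=\sqrt{s\log(eD/s)/d}+\log(2D)/\sqrt r.$$
Part (a) follows once we show that, for $\eta\le1$,
$$\mathbb E\sup_{x\in\Sigma}\big|\|Ax\|^2-1\big|\le C\eta.\tag{3}$$
We use Gaussian concentration and the Sudakov–Fernique inequality in their standard forms [15, 16].

**Notation.** Let $n=2w$ and $f_\nu(i)=n^{-1/2}e^{-2\pi\mathrm i\nu i/n}$ for $\nu\in\mathbb Z_n$. For $y\in(\mathbb R^r)^w$, put $\hat y_\nu=\sum_{i<w}f_\nu(i)y_i\in\mathbb C^r$. Cut $x\in\mathbb R^D$ into $b=\lceil D/w\rceil$ consecutive windows of length $w$, the last possibly shorter. Transforming each window in the same way gives $\hat x_\nu\in\mathbb C^b$. Both transforms are isometries.

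Let $g_\nu\in\mathbb C^b$ and $h_\nu\in\mathbb C^r$ have independent standard Gaussian real and imaginary parts. Define linear maps $Z:\mathbb R^n\to\mathbb R^D$ and $H:\mathbb R^n\to\mathbb R^d$ by
$$\langle Z\beta,x\rangle=\sum_\nu\beta_\nu\operatorname{Re}\langle g_\nu,\hat x_\nu\rangle,\qquad
\langle H\beta,y\rangle=r^{-1/2}\sum_\nu\beta_\nu\operatorname{Re}\langle h_\nu,\hat y_\nu\rangle.$$

**Lemma 2.** $\ \mathbb E\sup_{\|\beta\|\le1,\,x\in\Sigma}\langle Z\beta,x\rangle\le C\eta\sqrt r$.

*Proof.* Each coordinate of $Z\beta$ is $N(0,\|\beta\|^2/n)$, so $\mathbb E\|Z\|_F^2=D$. Rounding $\beta$ toward zero to the lattice $D^{-1}\mathbb Z^n$ therefore costs at most $\sqrt{nD}/D\le\sqrt2$ in expectation. We consider only lattice points of the unit ball from now on.

Let $\theta^2=2\log(eD/s)/n$, and let $\xi$ be an independent standard Gaussian vector in $\mathbb R^D$. Define
$$\Psi(\beta)^2=\mathbb E_\xi\operatorname{dist}^2\big(Z\beta+\sigma_\beta\xi,\,[-\theta,\theta]^D\big),\qquad\sigma_\beta^2=\frac{1-\|\beta\|^2}n.$$
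Jensen's inequality and a one-dimensional Gaussian integral give
$$\sup_{x\in\Sigma}\langle Z\beta,x\rangle\le\theta\sqrt s+\Psi(\beta),\qquad\Psi(0)^2\le\frac Dne^{-n\theta^2/2}\le\frac sn.\tag{4}$$

Suppose $\beta$ and $\beta'\ne0$ have disjoint supports and $\|\beta+\beta'\|\le1$. Condition on the $g_\nu$ with $\nu\notin\operatorname{supp}\beta'$. Each coordinate of $Z\beta'+\sigma_{\beta+\beta'}\xi$ is $N(0,\sigma_\beta^2)$, and squared distance to a cube is a sum over coordinates. Hence the conditional mean of $\Psi(\beta+\beta')^2$ equals $\Psi(\beta)^2$. Also, $\Psi(\beta+\beta')$ is $\|\beta'\|_\infty$-Lipschitz in the remaining Gaussians. Thus
$$\mathbb P\big\{\Psi(\beta+\beta')>\Psi(\beta)+u\|\beta'\|_\infty\big\}\le e^{-u^2/2}.$$

At most $(8D^2)^m$ such pairs have $|\operatorname{supp}(\beta+\beta')|=m$. By a union bound over the pairs and over $m$, there is a random variable $W\ge0$ with $\mathbb EW\le C\sqrt{\log(2D)}$ such that all pairs satisfy
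$$\Psi(\beta+\beta')\le\Psi(\beta)+W\sqrt m\,\|\beta'\|_\infty.$$

Build any $\beta$ by adding its entries in decreasing order of modulus, in groups of sizes $1,2,4,\dots$. The decreasing rearrangement $\beta^*$ of these moduli satisfies $\sum_j2^j(\beta^*_{2^j})^2\le2$. By Cauchy–Schwarz,
$$\Psi(\beta)-\Psi(0)\le W\sum_{j\le\log_2n}2^{(j+1)/2}\beta^*_{2^j}\le CW\sqrt{\log(2D)}.$$
Together with (4), this proves the lemma. $\square$

**Lemma 3.** *For every fixed compact set $Y\subset\mathbb R^d$,*
$$\mathbb E\sup_{x\in\Sigma,\,y\in Y}\langle y,Ax\rangle\le C\eta\sup_{y\in Y}\|y\|+C\,\mathbb E\sup_{y\in Y}\|H^\top y\|.$$

*Proof.* We run the comparison behind Chevet's inequality at each frequency. The coefficient of $a_j$ in $\langle y,Ax\rangle$ is $d^{-1/2}\sum_{i<w}y_ix_{j+i}$. Extend the windows periodically to $\mathbb Z$. The interval $[j,j+w)$ meets at most three of them, and the correlation of $y$ with one window has length less than $n$. Cauchy–Schwarz and Parseval therefore give
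$$\mathbb E\big(\langle y,Ax\rangle-\langle y',Ax'\rangle\big)^2\le\frac{3n}d\sum_\nu\big\|\hat x_\nu\hat y_\nu^*-\hat x'_\nu(\hat y'_\nu)^*\big\|_F^2,$$
where $3n/d=6/r$. For unit vectors $u,u',v,v'$ and scalars $p,p'\ge0$, the triangle inequality gives
$$\|p\,uv^*-p'u'v'^*\|_F\le\|pu-p'u'\|+2\|pv-p'v'\|.$$
So the increments of $\langle y,Ax\rangle$ are dominated by those of
$$\frac C{\sqrt r}\sum_\nu\Big(\|\hat y_\nu\|\operatorname{Re}\langle g_\nu,\hat x_\nu\rangle+\|\hat x_\nu\|\operatorname{Re}\langle h_\nu,\hat y_\nu\rangle\Big).$$
The sequences $(\|\hat y_\nu\|)_\nu$ and $(\|\hat x_\nu\|)_\nu$ have norms $\|y\|$ and $1$. Now apply Sudakov–Fernique and Lemma 2. $\square$

**Lemma 4.** *If $\eta\le1$ and $H'$ is an independent copy of $H$, then $\mathbb E\|H\|\le C$ and $\mathbb E\|H'^\top H\|\le C\eta$.*

*Proof.* We have $\|H\|\le K:=r^{-1/2}\max_\nu\|h_\nu\|$, and $\mathbb EK\le\sqrt2+\sqrt{2\log n/r}\le C$.

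Condition on $H$. The matrix $G=H'^\top H$ has independent centered Gaussian rows, and $\mathbb EG^\top G=H^\top H/r$. The matrix $\mathbb EGG^\top$ is diagonal, with entries $r^{-1}\sum_\mu\|(\widehat{He_\mu})_\nu\|^2$. Since $(He_\mu)_i=r^{-1/2}\operatorname{Re}(f_\mu(i)\overline{h_\mu})$,
$$\|(\widehat{He_\mu})_\nu\|\le\frac K2\Big(\Big|\sum_{i<w}f_\mu(i)f_\nu(i)\Big|+\Big|\sum_{i<w}\overline{f_\mu(i)}f_\nu(i)\Big|\Big).$$
By Parseval, the squares sum over $\mu$ to at most $K^2$. Thus
$$v:=\max\{\|\mathbb EG^\top G\|,\ \|\mathbb EGG^\top\|\}\le K^2/r.$$
Every centered Gaussian $n\times n$ matrix satisfies $\mathbb E\|G\|\le\sqrt{2v\log(2n)}$ [17, Theorem 4.1.1]. Averaging over $H$ finishes the proof. $\square$

**Proof of (a).** Let $A'$ be an independent copy of $A$. We have
$$\|Ax\|^2-\|A'x\|^2=\langle(A+A')x,(A-A')x\rangle.$$
By Jensen's inequality and rotation invariance, the left side of (3) is at most $2\,\mathbb E\sup_{x,x'\in\Sigma}\langle A'x',Ax\rangle$.

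Lemma 3 with $Y$ the unit ball gives $\mathbb E\sup_{x'\in\Sigma}\|A'x'\|\le C$. Applying it conditionally with $Y=A'\Sigma$ then gives
$$\mathbb E\sup_{x,x'\in\Sigma}\langle A'x',Ax\rangle\le C\eta+C\,\mathbb E\sup_{x'\in\Sigma,\,\|\beta\|\le1}\langle H\beta,A'x'\rangle.$$
Apply it once more, to $A'$, with $Y$ the image of the unit ball under $H$. The last expectation is at most $C\eta\,\mathbb E\|H\|+C\,\mathbb E\|H'^\top H\|$, which is at most $C\eta$ by Lemma 4. This proves (3). $\square$

**Proof of (b).** Let $E$ be the set of differences, so that $|E|\le e^{2k}$.

Suppose first that the minimum equals $w$, so that $r\ge C\rho^{-2}k$. For a unit vector $x$, the quantity $\|Ax\|^2$ is a mean of $r$ independent variables, each an average of $w$ squared standard Gaussians. These variables have mean one and bounded subexponential norm. Bernstein's inequality gives
$$\mathbb P\big\{\big|\|Ax\|^2-1\big|>\rho\big\}\le2e^{-c\rho^2r},$$
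and a union bound over $E$ suffices.

In the other case we use [5, Theorem 3.1]. It states that if $A$ preserves squared norms of $s$-sparse vectors within $1\pm\rho/4$ and $s\ge40\log(8|E|)$, then $A\Lambda$ preserves squared norms on $E$ within $1\pm\rho$ for at least half of all sign matrices $\Lambda$. Apply (a) with $\rho/4$ and $s=\min\{D,\lceil40(2k+\log8)\rceil\}$. If $s=D$, no signs are needed. $\square$

## Appendix C. Proof of Theorem 4

We find one envelope that $A$ attenuates at many frequencies. We then combine these frequencies into a nearly sparse vector, using the cube lemma in the following form.

**Lemma 5.** *Let $\Omega\subset\mathbb Z_P$ have density at least $\delta>0$. There are an integer $m\ge0$ with $2^m\ge\log P/(4\log(2/\delta))$ and elements $\nu_0,\alpha_1,\dots,\alpha_m$ such that the $2^m$ sums $\nu_S=\nu_0+\sum_{l\in S}\alpha_l$, $S\subset\{1,\dots,m\}$, are distinct and lie in $\Omega$.*

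*Proof.* Take the least $m\ge0$ satisfying the inequality. The case $m=0$ is trivial. Otherwise minimality gives $\sqrt P\ge(2/\delta)^{2^m}\ge3^m$.

Start from $\Omega_0=\Omega$, and suppose that $l<m$ and $|\Omega_l|\ge2P(\delta/2)^{2^l}$. Then $|\Omega_l|\ge2\cdot3^m$. We have
$$\sum_\alpha|\Omega_l\cap(\Omega_l-\alpha)|=|\Omega_l|^2.$$
The at most $3^l$ combinations of $\alpha_1,\dots,\alpha_l$ with coefficients in $\{0,\pm1\}$ contribute at most half of this sum. So for some other element $\alpha_{l+1}$, the set $\Omega_{l+1}=\Omega_l\cap(\Omega_l-\alpha_{l+1})$ has size at least $|\Omega_l|^2/(2P)$. This continues the induction. Finally, choose any $\nu_0\in\Omega_m$. $\square$

**Step 1: reductions.** Sign flips preserve sparsity, so we may take $\Lambda=I$. Write $(Ax)_i=\sum_ja_{j-i}x_j$ with $a_j\in\mathbb R^r$. Any $w$ consecutive $a_j$ form a column of $A$, so their squared norms sum to at most $\kappa^2$.

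The hypothesis extends to complex sparse vectors. It implies
$$\|x\|\le\|Ax\|+2\kappa\|x\|_1/\sqrt s\qquad\text{for all }x\in\mathbb C^D.\tag{5}$$
To see this, split $x$ into pieces $x^0,x^1,\dots$ of $s$ entries in decreasing order of modulus. Then $R:=\sum_{l\ge1}\|x^l\|\le\|x\|_1/\sqrt s$, and $\|x\|\le\|Ax^0\|+R\le\|Ax\|+(\kappa+1)R$.

Injectivity on a coordinate subspace gives $d\ge s$, which settles the case $r\ge\log s$. So assume $r<\log s$, whence $w\ge s/r\ge\sqrt s$. Put $P=\lceil512\kappa^2\rceil w$. If $2rP>D$, then $d\ge c_\kappa D$. So assume also that $2rP\le D$.

**Step 2: modulated envelopes.** For $\nu\in\mathbb Z_P$, let $\chi_\nu(j)=e^{2\pi\mathrm i\nu j/P}$. Let $I_b=[bP,(b+1)P)$ for $0\le b<2r$. Define $U_\nu:\mathbb C^{2r}\to\mathbb C^D$ by
$$(U_\nu z)_j=P^{-1/2}z_b\,\chi_\nu(j)\quad\text{for }j\in I_b,$$
with zeros elsewhere. These maps are isometries with mutually orthogonal ranges.

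We have $(AU_\nu z)_i=\chi_\nu(i)\,T_{\nu,i}z$, where $T_{\nu,i}$ is the $r\times2r$ matrix with $b$th column
$$P^{-1/2}\sum_{j\in I_b-i}a_j\chi_\nu(j).$$
The $b$th column of $T_{\nu,i}-T_{\nu,0}$ contains only boundary terms:
$$P^{-1/2}\sum_{j=bP-i}^{bP-1}(a_j-a_{j+P})\chi_\nu(j).$$
Averaging over $\nu$ with Parseval's identity,
$$\mathbb E_\nu\|AU_\nu\|_F^2\le2r\kappa^2,\qquad\mathbb E_\nu\sum_{i<w}\|T_{\nu,i}-T_{\nu,0}\|_F^2\le\frac{8r\kappa^2w}P\le\frac r{64}.$$
By Markov's inequality, at least half of the frequencies satisfy both
$$\|AU_\nu\|_F^2\le8r\kappa^2\quad\text{and}\quad\sum_{i<w}\|T_{\nu,i}-T_{\nu,0}\|_F^2\le\frac r{16}.\tag{6}$$

**Step 3: one envelope for many frequencies.** Fix $\nu$ satisfying (6) and an $r$-dimensional subspace $K\subset\ker T_{\nu,0}$. The restriction of $AU_\nu$ to $K$ has squared Frobenius norm at most $r/16$.

Let $z$ be uniform on the unit sphere of $\mathbb C^{2r}$, and write $z=z'+z''$ with $z'\perp K$ and $z''\in K$. Then $\|z'\|^2$ is distributed as the $r$th smallest of $2r-1$ uniform points. With $u=1/(128\kappa^2)$, we therefore have $\|z'\|^2\le u$ with probability at least $u^r$.

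Conditionally on this event, the directions of $z'$ and $z''$ are independent and uniform. By (6), the conditional mean of $\|AU_\nu z\|^2$ is at most $8\kappa^2u+\frac1{16}=\frac18$. Hence
$$\mathbb P\{\|AU_\nu z\|\le\tfrac12\}\ge u^r/2.$$
Averaging over $\nu$, we obtain a single unit vector $z$ for which
$$\Omega=\{\nu:\ \|AU_\nu z\|\le\tfrac12\}$$
has density at least $u^r/4$. Since $P\ge\sqrt s$, Lemma 5 provides a cube $\{\nu_S\}\subset\Omega$ with
$$2^m\ge\frac{c\log s}{r\log(2\kappa)}.\tag{7}$$

**Step 4: a Riesz product.** Let $\zeta_1,\dots,\zeta_m$ be independent and uniform on the unit circle, and set
$$x=\sum_{S\subset\{1,\dots,m\}}\Big(\prod_{l\in S}\zeta_l\Big)U_{\nu_S}z.$$
The frequencies are distinct, so $\|x\|=2^{m/2}$. The random coefficients are orthonormal, so $\mathbb E\|Ax\|^2\le2^m/4$. For $j\in I_b$,
$$|x_j|=P^{-1/2}|z_b|\prod_{l=1}^m\big|1+\zeta_l\chi_{\alpha_l}(j)\big|.$$
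The factors in the product are independent with mean $4/\pi$. Thus $\mathbb E\|x\|_1\le\sqrt{2rP}\,(4/\pi)^m$.

Taking expectations in (5) yields
$$\tfrac12\,2^{m/2}\le2\kappa\sqrt{2rP/s}\,(4/\pi)^m.$$
Squaring and rearranging,
$$s\,2^{\gamma m}=s\,(\pi^2/8)^m\le32\kappa^2rP\le C\kappa^4d.$$
Together with (7), this gives $d\ge c_\kappa\,s\,\big((\log s)/r\big)^\gamma$. $\square$
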